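# An R-quadratically convergent descent method for strongly convex, piecewise smooth multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The descent-direction-constrained method and related Newton-type methods converge quadratically on strongly convex multiobjective problems with Lipschitz Hessians. This paper extends fast convergence to strongly convex objectives that consist of finitely many smooth pieces and may be nondifferentiable at the solution. The pieces are hidden: an oracle returns only the value, gradient and Hessian of one essentially active piece per objective. The proposed method never increases an objective and converges to a Pareto optimal point, from every starting point if the objectives are strongly convex on $\mathbb R^n$. With $C^2$ pieces the rate is R-superlinear. If their Hessians are locally Lipschitz, the rate is R-quadratic, and accuracy $\varepsilon$ costs at most $(P-m+1)\log_2\log(1/\varepsilon)+O(1)$ oracle calls. Here $m$ is the number of objectives, $P$ counts the pieces met near the limit, and the constant depends on the run. No strict complementarity, affine independence or representation as a maximum is assumed. On a problem in this class, the original method is shown to converge only sublinearly.

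**Key words:** Multiobjective optimization; Newton-type method; piecewise smooth function; bundle method; quadratic convergence

## 1. Introduction

Multiobjective optimization seeks decisions at which no criterion can be improved without worsening another. Many criteria, such as absolute deviations, worst-case costs and hinge losses, are smooth only piece by piece. Their kinks often pass through the Pareto optimal set, where a Newton-type method needs smoothness most.

Among deterministic algorithms, descent methods avoid choosing weights in advance. Fliege et al. (2009) minimize the largest of the quadratic models of the objectives. The descent-direction-constrained method of Anonymous (n.d.), hereafter DDC, minimizes one model while the others may not increase. Theorems 2 and 3 of that manuscript give local superlinear and quadratic convergence for strongly convex objectives with continuous and Lipschitz Hessians, respectively. Related work addresses convergence radii (Wang et al. 2019), cubic regularization (Gonçalves et al. 2025), aggregated Hessians (Chen and Yang 2026) and global rates (Wu et al. 2026). These analyses require second derivatives. Proximal Newton methods admit a nonsmooth term, but it must be supplied explicitly in the subproblem (Ansary 2023, Chen et al. 2023). The black-box nonsmooth methods of Kiwiel (1985) and Gebken and Peitz (2021) come with no superlinear rate.

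More is known for a single objective. Lukšan and Vlček (1998) use bundles of quadratic models. Mifflin and Sagastizábal (2005) obtain superlinear serious steps under structural conditions. Lewis and Wylie (2019) prove local multistep quadratic convergence for finite maxima, assuming affine independence, strict complementarity and a suitable initial bundle. The closest work is that of Gebken (2022) and Gebken and Ulbrich (2026), which we describe from memory. It uses maxima of Taylor models in shrinking trust regions, and the later paper obtains superlinear convergence in oracle calls for certain finite maxima, including nonconvex ones. We take from this line of work the form of the model and the idea that finitely many pieces limit the number of null steps.

In this study we keep the strong convexity of DDC and remove differentiability. First, we give a descent method that converges with no smoothness assumption. Next, we prove an error estimate that remains valid when the models overestimate the objectives and the multipliers are degenerate. Finally, for piecewise $C^2$ objectives we obtain R-superlinear convergence, which becomes R-quadratic when the pieces have locally Lipschitz Hessians. The number of oracle calls per iteration is eventually bounded. To our knowledge, this combination of rate and function class is new even for $m=1$. When the objectives have Lipschitz Hessians near the limit, we recover Q-quadratic convergence with one call per iteration.

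Section 2 states the assumptions, and Section 3 presents the method. Section 4 proves the convergence results. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminary Results and Analysis

We consider
$$\min_{x\in\mathcal X}\ F(x)=[f_1(x),\dots,f_m(x)]^{\mathrm T},\tag{MOP}$$
where $\mathcal X\subset\mathbb R^n$ is open and convex. Vector inequalities are componentwise, $\|\cdot\|$ is the Euclidean norm, and $B[c,\Delta]$ is a closed ball.

**Definition 1.** A point $x\in\mathcal X$ is *Pareto optimal* if no $y\in\mathcal X$ satisfies $F(y)\le F(x)$ and $F(y)\ne F(x)$.

The algorithm receives a point $x_0\in\mathcal X$ and a radius $\varrho\in(0,1/2]$.

**Assumption 1.** *Each $f_i$ is strongly convex on $\mathcal X$ with modulus $a>0$. The set $\mathcal L=\{x\in\mathcal X:F(x)\le F(x_0)\}$ is compact, and $\mathcal K=\mathcal L+B[0,\varrho]\subset\mathcal X$.*

If $\mathcal X=\mathbb R^n$, the second sentence holds for every $x_0$ and $\varrho$. It also holds in the local setting of DDC, where $\mathcal X$ is a ball around a locally Pareto optimal point $\bar x$, the point $x_0$ is near $\bar x$, and $\varrho$ is small. Indeed, $\bar x$ minimizes a convex combination of the objectives, whose strong convexity confines $\mathcal L$ to a small ball.

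**Assumption 2.** *An oracle call at $z\in\mathcal K$ returns, for every $i$, the value $f_i(z)$, a subgradient $g_i(z)\in\partial f_i(z)$ and a symmetric matrix $H_i(z)$ with $aI\preceq H_i(z)\preceq bI$.*

**Assumption 3.** *For every $i$ there is a finite family $\mathcal H_i$ of functions with locally Lipschitz gradients on $\mathcal X$, called pieces. For each $z\in\mathcal K$, some $h_{i,z}\in\mathcal H_i$ satisfies $h_{i,z}(z)=f_i(z)$ and $\nabla h_{i,z}(z)=g_i(z)$.*

The algorithm knows neither $a$, $b$ nor the pieces, and it is not told when two answers come from the same piece. Let $L$ be a common Lipschitz constant of the gradients of the pieces on the compact convex set $\mathcal K$. As in semismooth Newton theory (Qi and Sun 1993), we measure the quality of the matrices at $p\in\mathcal L$ by
$$R_p(r)=\sup\big\{\|g_i(z)+H_i(z)(p-z)-\nabla h_{i,z}(p)\|:\ 1\le i\le m,\ z\in\mathcal K,\ \|z-p\|\le r\big\}.$$
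This function is nondecreasing, and $R_p(r)\le(b+L)r$.

We call $f_i$ *piecewise $C^2$* if there is a finite family $\mathcal H_i\subset C^2(\mathcal X)$ with $f_i(z)\in\{h(z):h\in\mathcal H_i\}$ for all $z$. A piece $h$ is *essentially active* at $z$ if $z$ lies in the closure of the interior of $\{f_i=h\}$; see Scholtes (2012).

**Lemma 1.** *Let Assumption 1 hold, and let each $f_i$ be piecewise $C^2$. Then each $f_i$ has an essentially active piece at every point. An oracle that returns the value, gradient and Hessian of such a piece satisfies Assumptions 2 and 3, with $R_p(r)=o(r)$ for every $p\in\mathcal L$. If the Hessians of the pieces are locally Lipschitz, then $R_p(r)=O(r^2)$.*

**Proof:** Finitely many relatively closed sets $\{f_i=h\}$ cover $\mathcal X$, so the union of their interiors is dense. This gives an essentially active piece at each point. On the interior of $\{f_i=h\}$ we have $h=f_i$, $\nabla h\in\partial f_i$ and $\nabla^2h\succeq aI$, and all three relations pass to limits. Compactness gives $b$. The bounds on $R_p$ follow from Taylor's formula for the finitely many maps $\nabla h$. □

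Wherever $f_i$ is $C^2$ on a neighborhood, this oracle returns its ordinary derivatives.

For $x\in\mathcal L$ we use the improvement function of Kiwiel (1985) and the merit function of Tanabe et al. (2024):
$$\Phi_x(y)=\max_i\,[f_i(y)-f_i(x)],\qquad u(x)=-\min_{y\in\mathcal X}\Phi_x(y).$$
Since $\Phi_x(x)=0$ and $\Phi_x>0$ outside $\mathcal L$, the minimum is attained at some $\hat y\in\mathcal L$, and $u(x)\ge0$.

**Lemma 2.** *Let Assumption 1 hold and $x\in\mathcal L$. Then $\|\hat y-x\|^2\le2u(x)/a$. If $F(x')\le F(x)$, then*
$$\|x'-x\|^2\le 8u(x)/a,\qquad u(x')\le u(x)+\Phi_x(x')\le u(x).$$
*In particular, $u(x)=0$ implies that $x$ is Pareto optimal.*

**Proof:** Strong convexity gives $\Phi_x(y)\ge-u(x)+\frac a2\|y-\hat y\|^2$. Applying this at $y=x$ and $y=x'$ proves the two distance bounds. Minimizing the inequality $\Phi_x(y)\le\Phi_{x'}(y)+\Phi_x(x')$ over $y$ proves the bound on $u(x')$. □

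## 3. Descent method with quadratic cuts

Each oracle answer defines a *cut*
$$q_{i,z}(y)=f_i(z)+g_i(z)^{\mathrm T}(y-z)+\tfrac12(y-z)^{\mathrm T}H_i(z)(y-z).$$
A cut may lie above $f_i$, but convexity gives
$$q_{i,z}(y)\le f_i(y)+\tfrac b2\|y-z\|^2.\tag{1}$$

We keep two points. The *incumbent* $x$ fixes the objective levels to be improved, and the *center* $c$ locates the search. For a finite set $Z\subset B[c,\Delta]$, the subproblem is the convex quadratically constrained program
$$\begin{aligned}\min_{y,\theta}\quad&\theta\\ \text{s.t.}\quad&q_{i,z}(y)-f_i(x)\le\theta,\quad i=1,\dots,m,\ z\in Z,\\ &\|y-c\|\le\Delta.\end{aligned}\tag{2}$$
Its solution is unique, and Slater's condition holds. The KKT conditions give weights $\lambda_{i,z}\ge0$ with sum one and a number $\mu\ge0$ such that
$$\sum_{i,z}\lambda_{i,z}\nabla q_{i,z}(y)+\mu(y-c)=0,\qquad \lambda_{i,z}>0\ \Rightarrow\ q_{i,z}(y)=f_i(x)+\theta,\tag{3}$$
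with $\mu=0$ whenever $\|y-c\|<\Delta$.

**Remark 1.** With $Z=\{x\}$ and no ball, (2) is the subproblem of Fliege et al. (2009). To favor a descent function $f_d$, one may divide the other objectives by a fixed $\beta\in(0,1]$. Their constraints then read $q_{i,z}(y)-f_i(x)\le\beta\theta$, and all results below apply. The DDC subproblem corresponds to $\beta=0$, which we exclude.

The set $Z$ is built by the following procedure.

> **Sweep$(x,c,\Delta,t)$.** Set $Z=\{c\}$. Solve (2) and call the oracle at its solution $y$. If $\Phi_x(y)\le\theta+t$, return $y$. Otherwise add $y$ to $Z$ and solve again.

**Lemma 3.** *Let Assumptions 1 and 2 hold, with $x\in\mathcal L$, $B[c,\Delta]\subset\mathcal K$ and $t>0$. Put $C_0=2b+4b^2/a$.*

1. *The sweep terminates.*
2. *Its output satisfies $\Phi_x(y)\le\min_{B[c,\Delta]}\Phi_x+2b\Delta^2+t$.*
3. *If $\|y-c\|<\Delta$, then for all $y'\in\mathcal X$,*
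$$\Phi_x(y')\ge\Phi_x(y)-t-C_0\Delta^2+\tfrac a4\|y'-y\|^2.\tag{4}$$

**Proof:** Suppose a trial point $y$ is not returned, and let $i$ attain the maximum in $\Phi_x(y)$. Then
$$f_i(y)-q_{i,z}(y)\ge\Phi_x(y)-\theta>t\qquad\text{for all }z\in Z.\tag{5}$$
The left side is at most $2G\|y-z\|$, where $G$ bounds all subgradients on $\mathcal K$. The points of $Z$ are therefore $t/(2G)$-separated, which proves item 1.

By (1), $\theta\le\Phi_x(y')+2b\Delta^2$ for every $y'\in B[c,\Delta]$. This proves item 2.

For item 3, let $\ell_{i,z}$ be the cut $q_{i,z}$ with $H_i(z)$ replaced by $aI$. Strong convexity gives $\ell_{i,z}\le f_i$, so
$$\Lambda=\sum_{i,z}\lambda_{i,z}\big(\ell_{i,z}-f_i(x)\big)\le\Phi_x .$$
By (3) with $\mu=0$, we have $\Lambda(y)\ge\theta-2b\Delta^2$ and $\|\nabla\Lambda(y)\|\le2b\Delta$. Since $\nabla^2\Lambda=aI$,
$$\Phi_x(y')\ge\theta-2b\Delta^2-2b\Delta\|y'-y\|+\tfrac a2\|y'-y\|^2\ge\theta-C_0\Delta^2+\tfrac a4\|y'-y\|^2.$$
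Now use $\theta\ge\Phi_x(y)-t$. □

Write $\omega(\Delta)=\log(1/\Delta)$. This slowly growing factor replaces the unknown constants of the problem.

---

**Algorithm 1** Descent method with quadratic cuts

**Initialization.** Set $x=x_0$ and $\nu=0$, and call the oracle at $x_0$.

**Main loop**

(a) *New phase.* Set $\nu:=\nu+1$, $c:=x$, $\bar\Delta:=\varrho/\nu$ and $\gamma:=1/2$.

(b) Put $\Delta=\gamma\bar\Delta$ and $t=\Delta^2\omega(\Delta)$. Compute $y=\mathrm{Sweep}(x,c,\Delta,t)$. If $\Phi_x(y)<0$, set $x:=y$.

(c) *Success.* If $\|y-c\|<\Delta$, set $c:=y$, $\bar\Delta:=\Delta$ and $\gamma:=\min\{1/2,\max\{\gamma^2,\Delta\,\omega(\Delta)^2\}\}$. Go to (b).

(d) *Failure.* Otherwise, if $\gamma<1/2$, set $\gamma:=\min\{1/2,\sqrt\gamma\}$ and go to (b).

(e) *Safeguard.* Otherwise, for $\Delta=\varrho,\varrho/2,\varrho/4,\dots$, compute $y=\mathrm{Sweep}(x,x,\Delta,\Delta^2)$ until $\Phi_x(y)\le-\Delta^2$. Set $x:=y$ and go to (a).

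---

An *iteration* is one execution of (b), and $x_k$ is the incumbent at the start of iteration $k$. Every change of incumbent decreases all objectives, so the incumbents stay in $\mathcal L$. If $\tilde x$ is the incumbent at the start of a phase, induction gives $\|c-\tilde x\|+\bar\Delta\le\varrho$ throughout that phase. Hence all balls lie in $\mathcal K$. In (b) we have $\Delta\le1/4$, so $\omega(\Delta)>1$. The oracle data at $c$ are always available from an earlier call.

## 4. Convergence Analysis

We first prove convergence with no smoothness assumption.

**Theorem 1.** *Let Assumptions 1 and 2 hold. If an execution of step (e) does not end, its incumbent is Pareto optimal. Otherwise $\{x_k\}$ converges to a Pareto optimal point $x^*$ with $F(x^*)\le F(x_k)$ for all $k$. Moreover, there is $\kappa\in(0,1)$ such that $u(x)\le\kappa^{\nu-1}u(x_0)$ at the start of phase $\nu$.*

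**Proof:** Suppose $u(x)>0$ in step (e), and put $r=\sqrt{2u(x)/a}$. For $\Delta\le r$, Lemma 2 shows that $x+(\Delta/r)(\hat y-x)\in B[x,\Delta]$. By convexity, $\Phi_x\le-ar\Delta/2$ at this point. Lemma 3 then gives
$$\Phi_x(y)\le-ar\Delta/2+(2b+1)\Delta^2\le-\Delta^2\qquad\text{if }\Delta\le ar/(4b+4).$$
So step (e) ends with $\Delta\ge\min\{\varrho,ar/(8b+8)\}$. By Lemma 2, it reduces $u$ by at least
$$\Delta^2\ge u(x)\min\Big\{\frac{\varrho^2}{u(x_0)},\frac a{32(b+1)^2}\Big\}.$$
This proves the first and last assertions.

After a success, the new incumbent $x_+$ satisfies
$$u(x_+)\le u(x)+\min\{\Phi_x(y),0\}\le t+C_0\Delta^2,\tag{6}$$
by Lemma 2 and by (4) with $y'=\hat y$.

If there are infinitely many phases, then $u(x_k)\to0$. Otherwise the last phase is infinite. It contains infinitely many successes, since every run of failures is finite, and each success at least halves $\bar\Delta$. Thus (6) again gives $u(x_k)\to0$.

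By Lemma 2, $\{x_k\}$ is a Cauchy sequence. Its limit satisfies $F(x^*)\le F(x_k)$, so $u(x^*)\le u(x_k)\to0$ and $x^*$ is Pareto optimal. □

From now on we assume that every execution of (e) ends, since otherwise an exact solution has been reached. In every iteration,
$$\Phi_x(x^*)\le\Phi_x(y).\tag{7}$$
Indeed, if $y$ becomes the incumbent, then $F(x^*)\le F(y)$. If it does not, then $\Phi_x(y)\ge0\ge\Phi_x(x^*)$. The use of the limit as a comparison point in this way follows Chen et al. (2023).

Combining (4), (6), (7) and Lemma 2, we find a constant $C$ such that every success satisfies
$$\|y-x^*\|\le C\Delta\sqrt{\omega(\Delta)},\qquad\|x_j-x^*\|\le C\Delta\sqrt{\omega(\Delta)}\quad\text{for all later }j.\tag{8}$$

### 4.1. Piecewise smooth case

In this subsection Assumptions 1–3 hold, and $R=R_{x^*}$. A comparison of function values, as in (8), determines the error only up to the square root of the model error. The next lemma removes this square root.

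**Lemma 4.** *There are constants $K$ and $C_1$ with the following property. In any iteration, let $Z$, $y$ and $\theta$ be the final data of the sweep. Let $D\ge\|z-x^*\|$ for all $z\in Z\cup\{y\}$, and put*
$$\tau=\max\{\Phi_x(y)-\theta,0\}+(2b+L)D^2.$$
*If the iteration is a success, or if $(y-c)^{\mathrm T}(y-x^*)\ge K\tau\Delta$, then*
$$\|y-x^*\|\le C_1\big(R(D)+\tau\big).\tag{9}$$

**Proof:** Put $w=y-x^*$ and $\hat g_{i,z}=\nabla h_{i,z}(x^*)$. By the definition of $R$,
$$\|\nabla q_{i,z}(x^*)-\hat g_{i,z}\|\le R(D).\tag{10}$$

Let $\lambda_{i,z}>0$. Since $f_i(x)\ge f_i(x^*)-\Phi_x(x^*)$, relations (3) and (7) give
$$q_{i,z}(y)=f_i(x)+\theta\ge f_i(x^*)-\big(\Phi_x(y)-\theta\big).$$
By (1), $q_{i,z}(x^*)\le f_i(x^*)+\frac b2D^2$. By (10),
$$q_{i,z}(y)-q_{i,z}(x^*)\le\hat g_{i,z}^{\mathrm T}w+R(D)D+\tfrac b2D^2.$$
These three inequalities and $R(D)\le(b+L)D$ yield
$$\hat g_{i,z}^{\mathrm T}w\ge-\tau\qquad\text{whenever }\lambda_{i,z}>0.\tag{11}$$

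Let $v=\sum\lambda_{i,z}\hat g_{i,z}$. By Carathéodory's theorem for cones, $v$ is a nonnegative combination of linearly independent vectors chosen among those in (11). All these vectors belong to the fixed finite set $\{\nabla h(x^*):h\in\bigcup_i\mathcal H_i\}$, which has only finitely many linearly independent subsets. The coefficients therefore sum to at most $K\|v\|$, where $K$ depends only on that set. This is a form of the error bound of Hoffman (1952). From (11),
$$-v^{\mathrm T}w\le K\tau\|v\|.\tag{12}$$

Since $\nabla q_{i,z}(y)=\nabla q_{i,z}(x^*)+H_i(z)w$, the equation in (3) reads
$$v+\bar Hw+\rho+\mu(y-c)=0,\qquad aI\preceq\bar H\preceq bI,\quad\|\rho\|\le R(D).$$
In particular, $\|v\|\le b\|w\|+R(D)+\mu\Delta$. Taking the inner product of the equation with $w$ and using (12), we obtain
$$a\|w\|^2+\mu\big[(y-c)^{\mathrm T}w-K\tau\Delta\big]\le\big(R(D)+Kb\tau\big)\|w\|+K\tau R(D).$$
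Under either hypothesis, the term containing $\mu$ is nonnegative. Hence
$$\|w\|\le\frac{R(D)+Kb\tau}{a}+\sqrt{\frac{K\tau R(D)}a},$$
which implies (9). □

**Lemma 5.** *Suppose $R(r)=o(r)$. There are constants $\Delta_*>0$ and $C_2$ such that every iteration with $\Delta\le\Delta_*$ has the following properties.*

1. *If $\|c-x^*\|\le\Delta/2$, the iteration is a success.*
2. *If it is a success, then $\|y-x^*\|\le\eta(\Delta)\Delta$, where*
$$\eta(\Delta)=C_2\big(R(3\Delta)/\Delta+\Delta\,\omega(\Delta)\big)\to0\quad\text{as }\Delta\to0.$$

**Proof:** For item 1, suppose that $\|y-c\|=\Delta$. Take $D=3\Delta/2$, so that $\tau=O(\Delta^2\omega(\Delta))$. For small $\Delta$,
$$(y-c)^{\mathrm T}(y-x^*)\ge\Delta^2/2\ge K\tau\Delta.$$
Lemma 4 gives $\|y-x^*\|=o(\Delta)$, contradicting $\|y-x^*\|\ge\Delta/2$.

For item 2, take $D=\|y-x^*\|+2\Delta$. By (8), $D$ tends to zero with $\Delta$. So for small $\Delta$ we have $C_1(R(D)+(2b+L)D^2)\le D/6$ and $C_1t\le\Delta/2$. Then (9) gives $\|y-x^*\|\le D/6+\Delta/2$, that is, $\|y-x^*\|\le\Delta$. A second application of (9), with $D=3\Delta$, proves the claim. □

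Let $P$ be the number of pairs $(i,h)$ such that every neighborhood of $x^*$ contains a point $z$ with $h_{i,z}=h$. Each such piece satisfies $h(x^*)=f_i(x^*)$. Since the families are finite, no other pair occurs in some neighborhood $\mathcal N$ of $x^*$.

**Lemma 6.** *An iteration with $B[c,\Delta]\subset\mathcal N$ and $\omega(\Delta)\ge2L$ makes at most $P-m+1$ oracle calls.*

**Proof:** Let $y$ be a trial point that is not returned, and choose $i$ as in (5). If $h_{i,y}=h_{i,z}$ for some $z\in Z$, then
$$f_i(y)-q_{i,z}(y)\le\tfrac L2\|y-z\|^2\le2L\Delta^2\le t,$$
contrary to (5). Each such trial point therefore reveals a new pair $(i,h)$. The center already supplies $m$ pairs, so there are at most $P-m$ such points. The returned point costs one more call. □

### 4.2. Superlinear convergence

**Theorem 2.** *Let Assumptions 1–3 hold, and suppose $R_{x^*}(r)=o(r)$. This is the case for piecewise $C^2$ objectives with the oracle of Lemma 1. Then:*

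1. *The safeguard is executed only finitely many times.*
2. *Every sufficiently late iteration makes at most $P-m+1$ oracle calls.*
3. *$\|x_k-x^*\|^{1/k}\to0$.*

*Thus convergence is R-superlinear both in iterations and in oracle calls.*

**Proof:** Suppose the current center was produced by a success with radius $\bar\Delta\le\Delta_*$. By Lemma 5, $\|c-x^*\|\le\eta(\bar\Delta)\bar\Delta$, and so
$$\gamma\ge2\eta(\bar\Delta)\quad\Longrightarrow\quad\text{the iteration is a success.}\tag{13}$$

Assume that there are infinitely many phases. By Theorem 1 and Lemma 2, the distance $\|c-x^*\|$ at the start of phase $\nu$ decreases geometrically in $\nu$. The first radius of that phase is $\varrho/(2\nu)$. So for large $\nu$, the first iteration succeeds by Lemma 5. For the rest of the phase we have $2\eta(\bar\Delta)\le1/2$, and (13) excludes a failure with $\gamma=1/2$. The phase never ends, which is a contradiction. This proves item 1.

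In the last phase, $\bar\Delta\to0$, and $c\to x^*$ by (8). Lemma 6 gives item 2.

After a late success, the new value of $\gamma$ is $\max\{\gamma^2,\Delta\,\omega(\Delta)^2\}$. After a late failure it is at most $\sqrt{2\eta(\bar\Delta)}$, by (13). Writing $\gamma_k$ for the value used in iteration $k$, we get
$$\gamma_{k+1}\le\max\{\gamma_k^2,o(1)\}.$$
As $\gamma_k\le1/2$, it follows that $\gamma_k\to0$.

A late failure thus halves $\log(1/\gamma)$, while a success at most doubles it. This quantity is never below $\log2$, so the number of failures exceeds the number of successes by at most a constant. The first $k$ iterations therefore include at least $k/2-O(1)$ successes. Each success multiplies $\bar\Delta$ by a factor tending to zero, and failures leave it unchanged. Hence $\bar\Delta_k^{1/k}\to0$, and (8) gives item 3. □

### 4.3. Quadratic convergence

**Theorem 3.** *Let Assumptions 1–3 hold, and suppose $R_{x^*}(r)=O(r^2)$. This is the case with the oracle of Lemma 1 when the pieces have locally Lipschitz Hessians. Then there are $\delta>0$ and $k_0$ such that every iteration $k\ge k_0$ is a success, makes at most $P-m+1$ oracle calls, and satisfies*
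$$\|x_k-x^*\|\le\exp(-\delta\,2^k).\tag{14}$$
*Consequently, for $0<\varepsilon<1/3$, an incumbent within distance $\varepsilon$ of $x^*$ is obtained after at most*
$$(P-m+1)\log_2\log(1/\varepsilon)+N_0$$
*oracle calls. The constants $\delta$, $k_0$ and $N_0$ depend on the problem and the run, but not on $\varepsilon$.*

**Proof:** Now $\eta(\Delta)\le C_3\Delta\,\omega(\Delta)$ for small $\Delta$. After a late success with radius $\Delta$, the new value of $\gamma$ is at least $\Delta\,\omega(\Delta)^2\ge2\eta(\Delta)$. By (13), the next iteration succeeds as well. So all late iterations succeed, and with $\omega_k=\omega(\Delta_k)$,
$$\gamma_{k+1}=\max\{\gamma_k^2,\Delta_k\omega_k^2\},\qquad\Delta_{k+1}=\gamma_{k+1}\Delta_k.$$
In particular $\Delta_{k+1}\ge\Delta_k^2$, whence $\omega_{k+1}\le2\omega_k$. It follows that
$$\Delta_{k+1}\omega_{k+1}^2\le4\gamma_{k+1}\Delta_k\omega_k^2\le4\gamma_{k+1}^2,$$
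and therefore $4\gamma_{k+2}\le(4\gamma_{k+1})^2$.

Since $\gamma_k\to0$, there is $k_1$ with $4\gamma_k\le\exp(-2^{k-k_1})$ for all $k\ge k_1$. For large $k$, (8) gives
$$\|x_{k+1}-x^*\|\le\sqrt{\Delta_k}\le\sqrt{\gamma_k},$$
which proves (14).

Only finitely many oracle calls precede iteration $k_0$. The total count now follows from item 2 of Theorem 2. □

When the limit lies on no boundary between pieces, we recover the Q-quadratic rate stated for DDC, with the same number of evaluations per iteration.

**Corollary 1.** *Use the oracle of Lemma 1, let the pieces have locally Lipschitz Hessians, and suppose $P=m$. Then either $x_k=x^*$ for some $k$, or every late iteration makes one oracle call, takes the full Newton step of Fliege et al. (2009), and satisfies $\|x_{k+1}-x^*\|\le C_4\|x_k-x^*\|^2$ for a constant $C_4$.*

**Proof:** Near $x^*$, each $f_i$ coincides with a single piece. By Theorem 3, late iterations succeed with $Z=\{c\}$. Taylor's formula gives $\Phi_x(y)-\theta\le O(\|y-c\|^3)$. Lemma 4, with $D=\max\{\|c-x^*\|,\|y-x^*\|\}$, yields $\|y-x^*\|\le C_4D^2$. Since $D\to0$, this means
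$$\|y-x^*\|\le C_4\|c-x^*\|^2.$$

Suppose $x_k\ne x^*$ for all $k$. Then the incumbent changes infinitely often, and $x=c$ after any late change.

Consider a late iteration with $x=c$. The ball is inactive, so $y-x$ is the Newton step and $\theta\le-\frac a2\|y-x\|^2$. Also $y\ne x$. Otherwise (3) would make $x$ the unique minimizer of a convex combination of the objectives, and $F(x^*)\le F(x)$ would force $x=x^*$. Hence $\Phi_x(y)<0$, and both the incumbent and the center move to $y$. The relation $x=c$ therefore persists. □

## 5. Analytical Examples

We report no numerical experiments. The first example shows that the DDC algorithm itself does not satisfy Theorems 2 and 3, even when the objectives are continuously differentiable.

**Example 1.** On $\mathbb R^2$, let $S=\{(\xi,\zeta):|\zeta|\le\xi/2\}$ and
$$\psi(\xi,\zeta)=3(\xi^2+\zeta^2)-\tfrac52\operatorname{dist}\big((\xi,\zeta),S\big)^2.$$
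This function is $C^1$ and piecewise quadratic, with Hessians between $I$ and $6I$. Let $\sigma\in(0,1)$ be the Armijo constant of DDC. Choose $M\ge\sigma/(1-\sigma)$, and set
$$f_1=\psi+M\xi,\qquad f_2=\psi-\xi.$$

Run DDC with descent function $f_1$ from $(\xi,\xi)$, where $0<\xi<1/11$. Near this point $\psi=(\zeta+\xi)^2+\frac32\xi^2$, and its value there is $\frac{11}2\xi^2$. The DDC subproblem for the next point $(\xi',\zeta')$ is
$$\min\ (\zeta'+\xi')^2+\tfrac32\xi'^2+M\xi'\quad\text{s.t.}\quad(\zeta'+\xi')^2+\tfrac32\xi'^2-\xi'\le\tfrac{11}2\xi^2-\xi.$$
Its solution has $\zeta'=-\xi'$, where $\xi'\in(0,\xi)$ is the smaller root of
$$\xi'-\tfrac32\xi'^2=\xi-\tfrac{11}2\xi^2.\tag{15}$$
The predicted change of $f_1$ is $(M+1)(\xi'-\xi)<0$, and the actual change is at most $M(\xi'-\xi)$. DDC applies the Armijo test to $f_1$ alone, so it accepts the unit step and keeps the same descent function.

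Since $\psi$ is even in $\zeta$, the iterates are $(\xi_k,(-1)^k\xi_k)$. The Hessians exist at all of them. By (15), $\xi_k\downarrow0$ and $\xi_{k+1}=\xi_k-4\xi_k^2+O(\xi_k^3)$, so $\xi_k\sim1/(4k)$. The limit $(0,0)$ is Pareto optimal, being the unique minimizer of $f_1+Mf_2$.

Thus DDC needs $\Theta(1/\varepsilon)$ iterations to come within $\varepsilon$ of its limit. By Theorem 3, Algorithm 1 needs $O(\log\log(1/\varepsilon))$ oracle calls.

**Example 2.** For $x=(\xi_1,\dots,\xi_4)\in\mathbb R^4$ and $i=1,2$, let
$$f_i(x)=\xi_1^2+\xi_2^2+\xi_3^2+\big(\xi_4-(-1)^i\big)^2+\max\{\xi_1,0\}+|\xi_2|+\max\{\xi_3,0\}^2.$$
The Pareto optimal set is $\{0\}^3\times[-1,1]$, and both objectives are nondifferentiable at each of its points. In the first two coordinates their subdifferentials there are the rectangle $[0,1]\times[-1,1]$. Its vertices are affinely dependent, and the origin lies on its boundary, so strict complementarity fails.

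Moreover, neither objective is locally a finite maximum of $C^2$ functions. Along the $\xi_3$-axis, a function essentially active from the right would have first derivative $0$ and second derivative $4$ at zero. It would then exceed the objective on the left. Theorem 3 nevertheless applies from every starting point.

## 6. Conclusions

This paper extends the superlinear and quadratic convergence theory of multiobjective descent methods to strongly convex objectives with finitely many hidden smooth pieces. The main tool is Lemma 4, which needs only that the pieces have finitely many gradients at the limit. It requires neither regular multipliers nor cuts that lie below the objectives.

The results have several limits. Strong convexity is retained, and the subproblems are solved exactly. Outside Corollary 1 the rates are R-rates, and all the fast rates are asymptotic. The number $P$ can be exponential in $n$. A cost per iteration polynomial in $n$, and an extension to nonpolyhedral subdifferentials such as those of Euclidean norms and eigenvalue functions, are left for future work.

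## References

Anonymous (n.d.) A descent-direction-constrained method for multiobjective optimization. Manuscript submitted to an INFORMS journal.

Ansary, M. A. T. (2023) A Newton-type proximal gradient method for nonlinear multi-objective optimization problems. *Optimization Methods and Software*, 38(3):570–590.

Chen, J., X. Jiang, L. Tang, X. Yang (2023) On the convergence of Newton-type proximal gradient method for multiobjective optimization problems. arXiv:2308.10140.

Chen, J., X. Yang (2026) Second-order methods for multiobjective composite optimization: Preconditioning strategies, subspace variants and inexact solutions. arXiv:2606.26792.

Fliege, J., L. M. Graña Drummond, B. F. Svaiter (2009) Newton's method for multiobjective optimization. *SIAM Journal on Optimization*, 20(2):602–626.

Gebken, B. (2022) Using second-order information in gradient sampling methods for nonsmooth optimization. Preprint.

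Gebken, B., S. Peitz (2021) An efficient descent method for locally Lipschitz multiobjective optimization problems. *Journal of Optimization Theory and Applications*, 188:696–723.

Gebken, B., M. Ulbrich (2026) Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models. Preprint, cited from memory.

Gonçalves, D. S., M. L. N. Gonçalves, J. G. Melo (2025) A cubic regularization method for multiobjective optimization. arXiv:2506.08181.

Hoffman, A. J. (1952) On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4):263–265.

Kiwiel, K. C. (1985) A descent method for nonsmooth convex multiobjective minimization. *Large Scale Systems*, 8:119–129.

Lewis, A. S., C. Wylie (2019) A simple Newton method for local nonsmooth optimization. arXiv:1907.11742.

Lukšan, L., J. Vlček (1998) A bundle-Newton method for nonsmooth unconstrained minimization. *Mathematical Programming*, 83:373–391.

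Mifflin, R., C. Sagastizábal (2005) A VU-algorithm for convex minimization. *Mathematical Programming*, 104:583–608.

Qi, L., J. Sun (1993) A nonsmooth version of Newton's method. *Mathematical Programming*, 58:353–367.

Scholtes, S. (2012) *Introduction to Piecewise Differentiable Equations*. Springer, New York.

Tanabe, H., E. H. Fukuda, N. Yamashita (2024) New merit functions for multiobjective optimization and their properties. *Optimization*, 73:3821–3858.

Wang, J., Y. Hu, C. K. W. Yu, C. Li, X. Yang (2019) Extended Newton methods for multiobjective optimization: Majorizing function technique and convergence analysis. *SIAM Journal on Optimization*, 29(3):2388–2421.

Wu, Y., Y. Wang, Y. Hu (2026) Global $o(1/k^2)$ merit complexity of regularized Newton methods for convex multiobjective optimization. arXiv:2606.30250.
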